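# What disjoint constraint trees are worth: sequence length bounds for merging under random and optimal decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Constrained INC and other disjoint tree mergers combine trees on disjoint sets of taxa, using sequence data to decide how the trees fit together. We ask how much less data a merger needs when its constraint trees are correct, and how the answer depends on the decomposition of the taxa.

**Results:** We consider the CFN model on $n$ taxa, with edge lengths in a known interval $[f,g]$ and with $g$ above the Kesten–Stigum threshold $g^*$. Put $\alpha=g/g^*-1$, and suppose that the true topology of each subset is supplied. Up to logarithmic factors, the worst-case sequence length requirement is $n^{2\alpha}$ with no constraint trees, and it remains $n^{2\alpha}$ for a centroid decomposition into four or more clades. For a random decomposition into $r$ subsets it is $(nr)^{\alpha}$. For fixed $r$, the best balanced decomposition computed from the sequences requires $n^{2\alpha/3}$. The upper bounds are attained in polynomial time. The lower bounds hold for all mergers, and the last two assume $f\le g/2$.

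**Keywords:** Phylogeny estimation, Disjoint tree mergers, Constraint trees, Sample complexity, Kesten–Stigum threshold

## Introduction

A divide-and-conquer pipeline for phylogeny estimation splits the taxa into subsets, obtains a tree on each subset, and merges these trees. Zhang, Rao and Warnow [1] showed that disjoint subsets are enough for an absolute fast converging (AFC) method. Their merger, constrained INC, accepts arbitrary leaf-disjoint constraint trees. NJMerge [2], TreeMerge [3] and GTM [4] solve the same merging problem.

The analysis in [1] shows that correct constraint trees do no harm: the sequence length that suffices for INC also suffices for constrained INC. It does not show that they help. They may contain a great deal of information, for instance when each subset has been studied with many genes and only a short marker is shared by all taxa. On the other hand, no two of them have a leaf in common. We therefore ask: *if the constraint trees are correct, how long must the shared sequences be, and which decomposition makes this length smallest?*

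Without constraint trees, polynomial length always suffices [5]. Below the Kesten–Stigum threshold, logarithmic length suffices for discretized edge lengths [6–8] (see also [9]), so there is little to save. Above it, Mossel [10] proved a lower bound of $n^{\alpha-o(1)}$ and, for balanced trees, an upper bound of $n^{4\alpha+o(1)}$. Among mergers, the spectral method of [11] has finite-sample guarantees for joining two adjacent clades. Reconstruction from sampled quartet trees, without sequences, is studied in [12]. We know of no earlier result in which disjoint constraint trees lower the optimal exponent, and of no lower bound that covers all decompositions.

Our results hold for the CFN model above the threshold, with error-free constraint topologies. Each entry below is tight up to logarithmic factors, and the last two lower bounds assume $f\le g/2$.

| Decomposition | Sequence length | Theorems |
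|---|---|---|
| None, or centroid decomposition into $r\ge4$ clades ($n,r$ powers of two) | $n^{2\alpha}$ | 4 |
| Uniformly random, $2\le r\le n$ subsets | $(nr)^{\alpha}$ | 1, 3 |
| Best balanced choice from the sequences, $r\ge2$ fixed | $n^{2\alpha/3}$ | 2, 5 |

For example, if substitution probabilities are at most $1/4$, then $\alpha=1$, and for fixed $r$ the three lengths are $n^2$, $n$ and $n^{2/3}$.

The first row is a baseline. The second holds because every large clade contains taxa of every subset, so that the merger never has to measure the weak correlation between two large clades. The third uses a decomposition that keeps neighboring taxa together, apart from a sparse random set of taxa that are sent to other subsets.

## Background material

### The CFN model above the Kesten–Stigum threshold

The model tree $T$ is an unrooted binary tree on a set $S$ of $n$ taxa, with edge lengths in $[f,g]$ and path metric $D$. At each of $k$ independent sites, every vertex $u$ has a state $\sigma_u\in\{\pm1\}$. One state is uniform, and the state changes along an edge of length $w$ with probability $(1-e^{-2w})/2$, independently for different edges. Thus $\mathbb E\sigma_u\sigma_v=\theta(u,v):=e^{-2D(u,v)}$. Only the states of the taxa are observed.

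In this normalization the Kesten–Stigum threshold is $g^*=(\ln2)/4$. **Throughout, $0<f\le g$ are fixed and known, and $g>g^*$.** We write
$$\theta=e^{-2g},\qquad \alpha=g/g^*-1,\qquad\text{so that } 2\theta^2=2^{-\alpha}.$$
The letters $c,C$ denote positive constants depending on $f$ and $g$, and $n$ is large. "With high probability" means with probability $1-o(1)$, uniformly over model trees.

We write $T|A$ for the topology induced on $A\subseteq S$, and regard its vertices as vertices of $T$. A *side* of a tree is one of the two rooted subtrees obtained by deleting an edge. A side of $T$ is a *clade*. The *branches* at an internal vertex are the three sides obtained by deleting it. We identify sides with their sets of taxa. A clade properly contained in $A$ is a side of $T|A$, with the same rooted topology.

**Definition 1** A *pipeline* partitions $S$ into subsets $S_1,\dots,S_r$, possibly using the sequences and random bits. It is then given the *constraint trees* $T|S_1,\dots,T|S_r$, without edge lengths. Finally, its *merger* uses these trees and the sequences to output a tree. The pipeline *succeeds* if the output is the topology of $T$. The taxa in $S_i$ are said to have *color* $i$.

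### Probes

We estimate ancestral states by weighted sums, as in [7, 13].

**Definition 2** A *probe* is a random variable $X=\sum_{x\in S}a_x\sigma_x$ with all $a_x\ge0$ and $\|X\|\le2$. Here $\langle X,Y\rangle=\mathbb EXY$ and $\|X\|^2=\langle X,X\rangle$. Its *strength* at a vertex $u$ is $m_u(X)=\mathbb EX\sigma_u$.

Since the coefficients are nonnegative, the triangle inequality gives
$$\langle X,Y\rangle\ge m_u(X)\,\theta(u,v)\,m_v(Y),\qquad m_v(X)\ge\theta(u,v)\,m_u(X).\tag{1}$$
The first inequality is an equality if every path from the support of $X$ to the support of $Y$ passes through $u$ and then $v$. If instead both supports lie in the same branch at $u$, every such path avoids the first edge of that branch, and so
$$\langle X,Y\rangle\ge e^{4f}m_u(X)\,m_u(Y).\tag{2}$$

Newman [14] proved that $\mathbb Ee^{tX}\le e^{t^2\mathbb EX^2/2}$ for real $t$ whenever $X$ is a nonnegative combination of spins in a zero-field ferromagnetic Ising model. The CFN model is such a model. Products of two probes are therefore uniformly subexponential, and Bernstein's inequality gives the following.

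**Lemma 1** *Given polynomially many probes and $0<\delta\le1$, averaging over $O(\delta^{-2}\log n)$ fresh sites estimates all their inner products to within $\delta$, with probability at least $1-n^{-2}$.*

Our algorithms use $O(\log^2n)$ such batches of sites, and we assume that all of them succeed.

Let $\gamma=\theta^{2/\alpha}<1/2$ and $h=\lceil\log_{1/(1-\gamma)}n\rceil$. The *excess* of a path in $T|U$ is the sum of $\max(0,w-g)$ over the lengths $w$ of its edges.

**Lemma 2** *Given polynomially many sides of induced trees $T|U$, we can use $O(\log^4n)$ fresh sites to assign to each side $A$ a probe $X_A$ supported in $A$, with the following property. If $A$ has root $a$, and its root-to-leaf paths with at most $h$ edges have excess at most $x$, then*
$$m_a(X_A)\ge c\,e^{-2x}|A|^{-\alpha/2}.$$
*In particular, $m_a(X_A)\ge c|A|^{-\alpha/2}$ if $A$ is a clade.*

*Proof* Put $\beta=1/(2^\alpha-1)$ and $\varphi(s)=(\beta+1)s^\alpha-\beta$. Then $\varphi(1)=1$ and $\varphi(s)=1+2^\alpha\varphi(s/2)$. Also $1/\varphi$ is convex on $[1,\infty)$, being a positive combination of negative powers of $s$.

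For a single taxon, use its state. Otherwise let $A$ have size $s$ and children $A_1,A_2$ of sizes $s_1\le s_2$.

- If $s_1\le\gamma s$, put $X_A=X_{A_1}$.
- Otherwise take the convex combination of $X_{A_1}$ and $X_{A_2}$ with weights proportional to $\varphi(s_i)^{-1/2}$. Estimate its norm, and rescale it so that $\|X_A\|\in[e^{-1/h},e^{1/h}]$.

Every child that is used has size at most $(1-\gamma)s$. Hence the recursion has depth at most $h$, and all sides with the same value of $\lfloor\log_{1/(1-\gamma)}s\rfloor$ can share one batch. Before rescaling, the norms lie between positive constants, so each batch needs $O(h^2\log n)$ sites.

Let $\rho_A=m_a(X_A)/\|X_A\|$. Let $d_A$ be the depth of the recursion below $A$, and let $x_A$ be the largest excess of a path from $a$ to the support of $X_A$. We prove by induction that
$$\rho_A^{-2}\le e^{4x_A+4d_A/h}\varphi(s),$$
which implies the lemma. Put $\kappa=e^{-2x_A-2(d_A-1)/h}\le1$. By induction, each child that is used satisfies
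$$m_i:=m_a(X_{A_i})/\|X_{A_i}\|\ge\kappa\,\theta\,\varphi(s_i)^{-1/2}.$$

In the first case the claim follows from $\theta^{-2}\varphi(s_1)\le\varphi(s)$, which holds because $\gamma^\alpha=\theta^2$. In the second case put $b_i=\varphi(s_i)^{-1/2}\|X_{A_i}\|$ and $V=\sum_i1/\varphi(s_i)$. By convexity $V\ge2/\varphi(s/2)$. Therefore
$$\rho_A^{-2}=\frac{b_1^2+b_2^2+2b_1b_2m_1m_2}{(b_1m_1+b_2m_2)^2}\le1+\frac{e^{4/h}}{\kappa^2\theta^2V}\le\frac{e^{4/h}}{\kappa^2}\bigl(1+2^\alpha\varphi(s/2)\bigr)=\frac{e^{4/h}}{\kappa^2}\varphi(s).\qquad\square$$

The *dictionary* of a tree is the set of probes of all its sides.

### Node queries

We use the node queries of [1, 15], with probes in place of taxa. Let $X_1,X_2,X_3$ be supported in the three branches at $u$, and let $Y$ be supported in a single, unknown branch. By (1) and (2), the ratio
$$\frac{\langle X_1,Y\rangle\langle X_2,X_3\rangle}{\langle X_2,Y\rangle\langle X_1,X_3\rangle}$$
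is at least $e^{4f}$ if $Y$ is in the first branch, at most $e^{-4f}$ if it is in the second, and equal to $1$ if it is in the third. Note that $\langle X_3,Y\rangle$ is not used.

**Definition 3** Suppose inner products are estimated to within $\eta\tau$, where $\eta$ is a small constant. A query is *valid at level $\tau$* if its four estimates are at least $2\tau$.

A valid query identifies the branch correctly, and a query is valid whenever its four true inner products are at least $3\tau$. Working at level $\tau$ takes $O(\tau^{-2}\log n)$ sites.

A clade $O$ disjoint from a set $A$ with $|A|\ge2$ joins $T|A$ on one edge, its *attachment edge*. Suppose we know which branch contains $O$ at some vertices of $T|A$, including the internal endpoints of that edge. Then the attachment edge is the only edge consistent with all the answers.

## Merging a random decomposition

### High-level description

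Fix a power of two $R$ with $2\le R\le n^2$. A clade is *small* if it has at most $R$ taxa, and *big* otherwise.

**Definition 4** An internal vertex is *$s$-major* if each of its branches has more than $s$ taxa. An *$s$-block* is the set of taxa in a component of $T$ after the $s$-major vertices are deleted. We omit the prefix when $s=R$.

The merger has three steps.

1. Use the sequences to find true induced trees that cover every block.
2. Use the constraint trees to find the three branches at every major vertex.
3. Use node queries to connect each block to the adjacent major vertices.

### Computing local trees

**Lemma 3** *From $O(R^{2\alpha}\log^2n+\log^5n)$ sites we can compute, in polynomial time and with high probability, a partition of $S$ into* parts *$U$, together with the trees $T|U$, such that every block and every clade with at most $2R$ taxa lies in one part.*

*Proof* Start with singletons and perform one round for each $s=1,2,4,\dots,R$. We show that if every clade with at most $s$ taxa lies in a part before the round, then every $s$-block lies in a part after it. This suffices, since a clade with at most $2s$ taxa contains no $s$-major vertex. In each round we compute the dictionaries of the current trees and estimate all inner products to within $\eta\tau$. Here $\tau=c_0R^{-\alpha}$, and $c_0$ is a small constant.

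*Stations.* Let $u$ be an internal vertex of a current tree. Probes $X_1,X_2,X_3$ in its three branches satisfy
$$m_u(X_1)^2=\langle X_1,X_2\rangle\langle X_1,X_3\rangle/\langle X_2,X_3\rangle,$$
and symmetrically. Call $u$ a *station* if, for some such triple in the dictionary, the three estimated inner products and the three resulting estimates of $m_u(X_i)^2$ are all at least $2\tau$. Store one such triple. Its strengths are at least $\sqrt\tau$, and they are known to relative error $O(\eta)$. Every taxon is also a station, with its own state as its only probe.

Let $H$ be a clade with at most $s$ taxa, and let $u$ be an internal vertex of $H$ other than its root. The two child clades of $u$ and its sibling clade are sides of a current tree. By Lemma 2 and (1), their probes have squared strength at least $3\tau$ at $u$, so $u$ is a station. It follows that every vertex that is not $s$-major is within two edges of a station.

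*Distances.* For stations $u,v$ with stored probes $X_i,Y_j$, we have
$$\theta(u,v)=\min_{i,j}\frac{\langle X_i,Y_j\rangle}{m_u(X_i)\,m_v(Y_j)}.$$
Indeed, by (1) every ratio is at least $\theta(u,v)$. Equality holds when the branch of $X_i$ avoids $v$ and that of $Y_j$ avoids $u$, or, if $u=v$, when the branches differ. Thus we know $\theta(u,v)$ to within $O(\eta)$, however the current trees overlap in $T$. For small $\eta$, this gives $D(u,v)$ to within $f/10$ whenever the distance or its estimate is at most $20g$.

*New parts.* Link two stations if their estimated distance is at most $5.5g$. The new parts are the nonempty sets of taxa in the connected components. Adjacent vertices that are not $s$-major have stations at most five edges apart, so every $s$-block lies in a new part.

*New trees.* We extend local splits, as in [16]. Fix a link $uv$. Call a station $w$ of the same component *near* if its estimated distance from $u$ is at most $12.5g$. A near station projects onto the path $uv$ at distance $(D(u,w)+D(u,v)-D(v,w))/2$ from $u$. We know this number to within $3f/20$, and distinct projections are at least $f$ apart, so we can group and order them.

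A station that is not near is more than $12g$ from $u$. Links have length at most $6g$, so the path of any link at such a station misses the path $uv$, and both ends of that link have the same projection. Following links thus gives the projections of all stations in the component. Hence we obtain the split at every edge of the path $uv$. Every edge spanned by the component lies on the path of some link, so we obtain all splits of the new tree. $\square$

### Aligning the constraint trees

A *minimal big clade* is a big clade whose two children are small. Every big clade contains one. A minimal big clade has at most $2R$ taxa, so by Lemma 3 it is a part or a side of the tree of a part.

**Definition 5** A set $B$ of taxa is *anchored* if some vertex $c_B$ of $T$ lies, for every color $i$, on the subtree spanned by $B\cap S_i$.

**Lemma 4** *Suppose that $B$ contains $N$ taxa that are colored independently, each receiving each color with probability at least $p$. If $pN\ge20\ln n$, then $B$ is anchored with probability at least $1-3rn^{-10}$.*

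*Proof* Choose $c_B$ so that each of its branches contains at most $N/2$ of these taxa. If $c_B$ is not spanned by $B\cap S_i$, then for some branch none of these taxa outside the branch has color $i$. This has probability at most $3(1-p)^{N/2}\le3n^{-10}$. $\square$

**Lemma 5** *Let $\mathcal L$ be a list of polynomially many anchored sets, each with more than $R$ taxa, that includes every minimal big clade. From $\mathcal L$ and the constraint trees we can find, in polynomial time, exactly the tripartitions of $S$ at the major vertices.*

*Proof* Accept a triple $B_1,B_2,B_3\in\mathcal L$ if every tree $T|S_i$ has a vertex $v_i$ at which the three sets $B_j\cap S_i$ lie in three different branches. In that case $c_{B_1},c_{B_2},c_{B_3}$ lie in different components of $T-v_i$. So every $v_i$ equals the median $v$ of these three vertices.

The union over $i$ of the branches containing $B_j\cap S_i$ is therefore the branch of $T$ at $v$ that contains $c_{B_j}$. It contains $B_j$, so $v$ is major. Conversely, a major vertex is found by choosing a minimal big clade in each of its branches. $\square$

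The members of $\mathcal L$ need not be clades. This matters because the sequences cannot reveal a deep subtree attached inside a local tree.

### Completing the blocks

If there is no major vertex, Lemma 3 already returns $T$, so assume there is one. Let $L$ be a block whose component is adjacent to the major vertex $v$. Walk from $v$ into the component, always entering a big branch. At each vertex at least one forward branch is small. The walk ends at a second major vertex, or at a vertex with two small forward branches.

Thus $L$ is a union of small clades $H_1,\dots,H_t$ that hang in order from a path, the *spine*. Each of the one or two major vertices adjacent to the component is the root of an *outer clade*, the union of its two branches that avoid $L$. The tripartitions of Lemma 5 determine the blocks and their outer clades.

For $L'\subseteq L$, we *complete* $L'$ by finding the tree induced on $L'$ and one taxon from each outer clade. This is trivial when $|L'|\le1$. If $S'\subseteq S$ meets every big clade, then the tripartitions and the completions of the sets $L\cap S'$ determine $T|S'$.

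**Lemma 6** *Let $|L'|\ge2$. Let $H'_1,\dots,H'_{t'}$ be the nonempty sets $H_j\cap L'$, numbered starting from the outer clade $O$ with root $v$. Let $u$ be an internal endpoint of the attachment edge of $O$ on $T|L'$.*

1. *Every branch of $T|L'$ at $u$ meets $H'_1\cup H'_2\cup H'_3$, where missing sets are taken to be empty.*
2. *If $L'=L$, then $u$ is within three edges of $v$, and every branch of $T|L$ at $u$ contains a small clade rooted within three edges of $u$.*
3. *The attachment edges determine the completion, unless two outer clades have the same attachment edge. In that case $t'\le2$, and it suffices to find the quartet tree on the two outer clades and the two sides of that edge.*

*Proof* If $t'=1$, the attachment edge joins the two children of the root of $H'_1$. Otherwise it separates $H'_1$ from the rest of $L'$. Its endpoints are then the root of $H'_1$ and either the root of $H'_2$ (if $t'=2$) or the spine vertex carrying $H'_2$ (if $t'\ge3$). The first two statements can be read off in each case. When $t'\ge3$, the edge that separates $H'_1$ differs from the edge that separates $H'_{t'}$, which gives the third statement. $\square$

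**Theorem 1** *Let $2\le r\le n$, and give each taxon one of $r$ colors uniformly and independently. There is a polynomial time merger that succeeds with high probability from*
$$k=O\bigl((nr)^{\alpha}(\log n)^{2\alpha+2}\bigr)\ \text{sites}.$$

*Proof* Let $R$ be the least power of two that is at least $20r\ln n$, and apply Lemma 3. Let $\mathcal L$ consist of the parts, and the sides of their trees, that have more than $R$ taxa. These $O(n)$ sets are independent of the colors, so by Lemma 4 all are anchored with high probability. Lemma 5 then gives the tripartitions, and we know $T|L$ for every block $L$.

We use queries at level $c_1(nR)^{-\alpha/2}$, with $c_1$ small. Let $O$ be an outer clade of $L$, with root $v$. Call $O$ *ready* if we know $T|A$ for one of the two branches $A\subset O$ at $v$. The dictionary of $T|A$ includes the probes of the child clades of $A$, so it contains a probe of strength at least $cn^{-\alpha/2}$ at $v$.

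If $O$ is ready, ask all queries with $X_1,X_2,X_3$ from the dictionary of $T|L$ and $Y$ from that of $T|A$. By (1) and Lemmas 2 and 6, each internal endpoint of the attachment edge has a valid query. So we find that edge.

Suppose two outer clades are ready and have the same attachment edge. The two sides of this edge are small clades, and the roots of all four clades are within a bounded distance of each other. Take $X_1,X_2$ to be the probes of the two sides, and try all $X_3,Y$ from the dictionaries for the two outer clades. Every inner product in such a query involves a small clade, so one of the queries is valid, and it gives the quartet tree. Thus *a block can be completed once its outer clades are ready*.

It remains to order these operations. First, suppose we know $T|A$ and $T|A^*$ for two branches at a major vertex $v$. Then we can find the root of $T|A$. If the root of $A$ is major, its tripartition gives the answer. Otherwise $A$ begins with a block. The outer clade at $v$ is ready because we know $T|A^*$, and any other outer clade is ready because we know $T|A$. Completing the block gives the root.

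We now compute $T|A$ for every branch $A$ at a major vertex, by induction on $|A|$. If $A$ contains no major vertex, it is a block. Otherwise let $A_1,A_2\subset A$ be the forward branches at its first major vertex. We know their trees, so we can root both. The set $L=A\setminus(A_1\cup A_2)$ is empty, or it is a block whose outer clade $A_1\cup A_2$ is ready. Attaching this clade to $T|L$ gives $T|A$. Finally, rooting the three branches at one major vertex gives $T$.

The trees $T|L$ and $T|A$ used here form a family of $O(n)$ trees determined by $T$ and $R$. Hence one application of Lemma 2 and one batch of queries serve the whole induction. The total number of sites is $O((nR)^\alpha\log n+R^{2\alpha}\log^2n+\log^5n)$, which is within the stated bound. $\square$

## Choosing the decomposition from the data

### High-level description

In this section $r\ge2$ is fixed, and constants may depend on it. Let $R$ be the least power of two that is at least $C_0n^{1/3}\ln n$, for a large constant $C_0$.

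1. Compute the parts of Lemma 3, and cut the largest ones into pieces. Give all taxa in a piece the same color.
2. Choose a sparse random set $Z$ of taxa, the *ambassadors*, and recolor them at random.
3. Use the ambassadors to align the constraint trees, and recover $T|(S\setminus Z)$.
4. Insert the ambassadors by node queries.

### Computing the decomposition

*Pieces.* Start with the parts. While a piece has more than $n/(4r)$ taxa, split it at an edge of its tree that leaves at least a third of its taxa on each side. Then:

> (P) If two taxa of a part $U$ are in different pieces, they are separated by an edge of $T$ with at least $n/(12r)$ taxa of $U$ on each side.

Assign the pieces one at a time to the color that currently has the fewest taxa. Each color receives at most $5n/(4r)$ taxa.

*Eligible taxa.* Use $O(\log n)$ sites to estimate the distances up to $10g$ between taxa, to within $g/10$. Let $E_0$ be the set of taxa that have another taxon, a *partner*, at estimated distance at most $3.5g$. Let $E$ be a maximal subset of $E_0$ whose estimated pairwise distances exceed $5g$. Members of $E$ are at least five edges apart, and their partners are not in $E$.

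In a clade with $N\ge2$ taxa, at least half of the taxa are within three edges of another taxon. Indeed, the sibling of any other taxon has two internal children, and there are fewer such vertices than cherries. These $N/2$ taxa belong to $E_0$, so each is within $6g/f$ edges of $E$. Since $T$ has bounded degree, the clade contains at least $cN-C$ members of $E$.

*Ambassadors.* Put each member of $E$ into $Z$ independently with probability $n^{-1/3}$, and give each member of $Z$ an independent uniform color. With high probability $|Z|\le2n^{2/3}$, and then each subset has at most $3n/(2r)$ taxa. If the size bound fails, use any partition into nearly equal subsets.

### Theoretical properties

**Theorem 2** *For fixed $r\ge2$, there is a polynomial time pipeline with $r$ subsets, each of size at most $3n/(2r)$, that succeeds with high probability from*
$$k=O\bigl(n^{2\alpha/3}(\log n)^{2\alpha+2}\bigr)\ \text{sites}.$$

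*Proof* **Alignment.** Let $\mathcal L$ consist of the parts, and the sides of their trees, that have more than $R$ taxa and at least $20rn^{1/3}\ln n$ members of $E$. For large $C_0$, it includes all minimal big clades. By Lemma 4 with $p=n^{-1/3}/r$, all its members are anchored with high probability. In particular, every big clade contains every color. Lemma 5 gives the tripartitions. As before, we may assume that there is a major vertex.

**The tree without ambassadors.** Every big clade contains a cherry, and hence a taxon outside $Z$. So it suffices to complete $L'=L\setminus Z$ for each block $L$. Let $U$ be the part containing $L$, and let $O$ be an outer clade. If $O$ meets $U$, then $T|U$ shows its attachment edge.

Suppose $O$ misses $U$. We claim that $H'_1\cup H'_2\cup H'_3$ lies in one piece. If not, (P) gives an edge that separates two of these taxa and has more than $2R$ taxa of $U\setminus Z$ on each side. Both sides are big, so this is a spine edge. But then its side containing $O$ meets $U\setminus Z$ only within $H'_1\cup H'_2$, which has at most $2R$ taxa. This proves the claim.

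These taxa therefore share a color $i$, which also occurs in $O$. By Lemma 6, the tree $T|S_i$ shows which branch contains $O$ at each internal endpoint of the attachment edge. We find that edge by collecting all such answers from the constraint trees.

If two outer clades have the same attachment edge, then $t'\le2$. Either both meet $U$, or by the claim $L'$ lies in one piece. In the first case $T|U$ gives the quartet tree, and in the second a constraint tree does. We have now found $T'=T|(S\setminus Z)$.

**Inserting the ambassadors.** Ambassadors are at least five edges apart. Hence each edge of $T'$ is either an edge of $T$ or a path of two edges carrying one ambassador. It suffices to find the attachment edge of each $z\in Z$. The following hold with high probability.

(a) *No ambassador is within six edges of an $R^2$-major vertex.* The edges with more than $R^2$ taxa on each side form a subtree with at most $n/R^2$ leaves, and the $R^2$-major vertices are its vertices of degree three. So the failure probability is $O(n^{2/3}/R^2)=o(1)$.

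(b) *No path of $T$ with at most $2h$ edges is adjacent to seven ambassadors.* The failure probability is $O(n^2(hn^{-1/3})^7)=o(1)$.

Compute the dictionary of $T'$. By (b), Lemma 2 applies with $x=6g$. Let $u$ be an internal endpoint of the attachment edge of $z$.

Each branch of $T'$ at $u$ contains a side with at most $R^2$ taxa, rooted within three edges of $u$ in $T'$. Otherwise, a child of the root of that branch would be $R^2$-major and within six edges of $z$ in $T$, contrary to (a). So each branch contains a probe of strength at least $cR^{-\alpha}$ at $u$.

Take $Y=\sigma_z$, let $X_3$ be the state of the partner of $z$, and let $X_1,X_2$ be such probes in the other two branches. The taxon $z$ and its partner are within distance $6g$ of $u$, so the four inner products of this query are at least $cR^{-\alpha}$. Asking all queries at level $c_2R^{-\alpha}$, with $c_2$ small, therefore places $z$.

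The number of sites is dominated by the $O(R^{2\alpha}\log^2n)$ used in Lemma 3. $\square$

## Lower bounds

Let $A$ be a set of taxa in a subtree rooted at $a$, and put $\mu=\mathbb E[\sigma_a\mid\sigma_A]$. Given $\sigma_a$, the states $\sigma_A$ have density $1+\sigma_a\mu$ with respect to their marginal law. The following bound goes back to [13], and we include a short proof.

**Lemma 7** $\mathbb E\mu^2\le\sum_{x\in A}\theta(a,x)^2$.

*Proof* Let $y_1,y_2$ be the conditional means of $\sigma_a$ given the taxa below each child. Then $\mu=(y_1+y_2)/(1+y_1y_2)$, and the two sets of states have joint density $1+y_1y_2$ with respect to the product of their marginals. Under this product, $y_1$ and $y_2$ are independent and symmetric. Averaging over their signs gives
$$\mathbb E\mu^2=\mathbb E_{\otimes}\frac{y_1^2+y_2^2-2y_1^2y_2^2}{1-y_1^2y_2^2}\le\mathbb Ey_1^2+\mathbb Ey_2^2.$$
Each $y_i$ is $\theta(a,a_i)$ times the corresponding conditional mean at the child $a_i$, so induction applies. $\square$

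Call a rooted tree on $N$ taxa *balanced* if its edges have length $g$ and its leaves have depth at least $\lfloor\log_2N\rfloor$. For such a tree, the bound in Lemma 7 is at most $CN^{-\alpha}$.

### Decompositions that ignore the data

Consider four disjoint clades that cover $S$, with roots $a_i$ and conditional means $\mu_i$, joined by five edges. With respect to the product of their four marginal laws, one site has density
$$\mathbb E\prod_{i=1}^4(1+\sigma_{a_i}\mu_i)=1+\sum_{i<j}\theta(a_i,a_j)\mu_i\mu_j+\mathbb E[\sigma_{a_1}\sigma_{a_2}\sigma_{a_3}\sigma_{a_4}]\,\mu_1\mu_2\mu_3\mu_4,\tag{3}$$
where the expectations are over the root states only. This density is at least $c$, because each pattern of root states has probability at least $c$ and the sixteen products sum to $16$.

**Theorem 3** *Let $f\le g/2$ and $2\le r\le n$. Suppose the decomposition is chosen without the sequences, and either is uniformly random with $r$ colors or has subsets of size at most $3n/(2r)$. A pipeline that succeeds with probability at least $9/10$ on every model tree needs $k\ge c(nr)^\alpha$.*

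*Proof* Take a taxon $x$, balanced trees $A$ and $B$ with $b=\lceil r/8\rceil$ taxa each, and a balanced tree $F$ on the remaining taxa, of which there are at least $n/2$. Join $x$, $A$ and $B$ to a new vertex by edges of length $g$. Attach $F$, by an edge of length $g$, to the midpoint of the edge leading to $A$ or of the edge leading to $B$. This gives two model trees with different topologies.

Their constraint trees agree unless the color of $x$ occurs in $A$. Under a random labeling of the leaves, this has probability at most $3b/(2r)\le3/4$. Fix a labeling for which the constraint trees agree with probability at least $1/4$.

The two trees induce the same metric on $\{x\}\cup A\cup B$, and the same distance from $x$ to the root of $F$. By (3), their densities differ by at most $C|\mu_F|(|\mu_A|+|\mu_B|)$. The $\chi^2$-divergence for one site is therefore at most
$$C\,\mathbb E\mu_F^2\,(\mathbb E\mu_A^2+\mathbb E\mu_B^2)\le C(nr)^{-\alpha}.$$
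If $k<c(nr)^\alpha$ with $c$ small, Pinsker's inequality bounds the total variation distance for $k$ sites by $1/10$. The two error probabilities then sum to at least $\frac14\cdot\frac9{10}>\frac15$. $\square$

### Decompositions into clades

A *centroid decomposition* repeatedly splits each subset at a most balanced edge of its true tree. The merger is given the resulting unordered partition and its constraint trees.

**Theorem 4** *Without constraint trees, $O(n^{2\alpha}\log^2n)$ sites suffice with high probability. If $4\le r\le n$ are powers of two, then success with probability $9/10$ on every model tree requires $k\ge cn^{2\alpha}$, even given a centroid decomposition into $r$ subsets.*

*Proof* For the upper bound, apply Lemma 3 with $n\le R<2n$. For the lower bound, join four complete balanced trees on $n/4$ taxa in two different quartet topologies, using edges of length $g$. The partitions and constraint trees are identical. Every nonconstant term of (3) has at least two factors $\mu_i$, so the $\chi^2$-divergence for one site is at most $Cn^{-2\alpha}$. Pinsker's inequality applies as before. $\square$

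### Arbitrary decompositions

A decomposition that keeps local groups of taxa in one color leaves the order of these groups undetermined. A decomposition that mixes colors within groups creates places where a deep subtree cannot be located. The next proof uses trees on which one of these must happen.

**Theorem 5** *Let $f\le g/2$ and $k\le n^{2\alpha/3}(\ln n)^{-2\alpha-2}$. Every pipeline whose subsets have size at most $3n/4$ succeeds with probability $o(1)$ on some model tree. The subsets may depend on the sequences, and their number is arbitrary.*

*Proof* **The random model tree.** Let $s$ be the largest power of two that is at most $n^{1/3}/\ln n$, and let $G=\lfloor n^{1/3}\rfloor$. Let $N$ be the largest multiple of $G$ with $Ns\le0.9n$. Form $N$ complete balanced trees with $s$ taxa each, the *hosts*. Divide the remaining taxa evenly into $G$ balanced trees, the *guests*, each of size $\Theta(n^{2/3})$.

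Place the hosts at the leaves of a caterpillar with edge lengths $g$, in a uniformly random order $\pi$. Fix a division of the hosts into $G$ groups of equal size, independent of $\pi$. Attach guest $j$, by an edge of length $g$, to the midpoint of a uniformly random edge inside a host of group $j$. These *positions* are independent, and each has $W\le2sN/G$ possible values.

We may fix the random bits of the pipeline. Its subsets can be grouped into two classes, red and blue, each with at least $n/4$ taxa. Supplying the trees on these two classes only helps the merger. A host is *mixed* if it contains both colors. We bound separately the probability of success with fewer than $N/16$ mixed hosts and with at least $N/16$.

**Few mixed hosts.** Condition on the positions, and call a host together with its guest, if it has one, a *unit*. Let $P$ be the joint law of $\pi$ and the sequences. Let $Q$ be the law under which $\pi$ and the sequences of the individual units have the same marginals but are all independent. The marginal law of a unit does not depend on $\pi$.

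For each unit, the sum in Lemma 7 at the root of the host is at most $Cs^{-\alpha}$. For the union of all other units, the sum at the adjacent caterpillar vertex is also at most $Cs^{-\alpha}$, by a geometric series. Bounding mutual information by $\chi^2$-divergence, a unit shares at most $Cs^{-2\alpha}$ information per site with the others. The chain rule gives
$$\mathrm{KL}(P\|Q)\le CkNs^{-2\alpha}=o(N).$$

Each color has at least $n/8$ taxa in hosts, so it meets at least $N/8$ hosts. Suppose fewer than $N/16$ hosts are mixed. Since $G=o(N)$, the numbers $a$ and $b$ of entirely red and entirely blue units are both at least $N/20$.

Each constraint tree is determined by the relative order of the units that meet its color, and the two orders agree on the shared units. So the pair of constraint trees takes at most $(N-a)!\,(N-b)!/(N-a-b)!$ values. A given output tree is correct for at most eight orders $\pi$. Under $Q$ the order is independent of the sequences, and hence of the coloring. The event $\mathcal A$ of success with few mixed hosts therefore satisfies
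$$Q(\mathcal A)\le\max_{a,b\ge N/20}\frac{8\,(N-a)!\,(N-b)!}{N!\,(N-a-b)!}\le\max_{a,b\ge N/20}8\Bigl(1-\frac aN\Bigr)^{b}\le8e^{-N/400}.$$
The data processing inequality gives $P(\mathcal A)\ln(1/Q(\mathcal A))\le\mathrm{KL}(P\|Q)+\ln2$. Thus $P(\mathcal A)=o(1)$.

**Many mixed hosts.** Let $\omega$ consist of $\pi$, the sequences of the guests, and the states at all vertices of the tree without guests, including the midpoints of all host edges. Then $\omega$ determines the coloring. Given $\omega$, the positions are independent, and guest $j$ is at edge $e$ with probability proportional to
$$\Lambda_j(e)=\prod_{i=1}^k(1+\sigma_e^iy_j^i).$$
Here $\sigma_e^i$ is the state at the midpoint of $e$ at site $i$, and $y_j^i$ is $\theta$ times the conditional mean of the root state of guest $j$ given its taxa. Call guest $j$ *flat* if $\Lambda_j(e)\in[1/2,2]$ for every possible position $e$.

We show that each guest is flat with probability $1-o(1)$. Lemma 7 gives
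$$\mathbb E\sum_i(y_j^i)^2=O\bigl((\ln n)^{-2\alpha-2}\bigr).$$
Given $\pi$ and the position, this quantity also bounds the Kullback–Leibler divergence of the true law from the law in which the guest's sequences are independent of the revealed states. By Pinsker's inequality, we may work under the independent law.

By Markov's inequality, $\sum_i(y_j^i)^2\le(\ln n)^{-2}$ with probability $1-o(1)$. We have
$$\ln\Lambda_j(e)=\sum_i\sigma_e^i\operatorname{artanh}y_j^i+\tfrac12\sum_i\ln\bigl(1-(y_j^i)^2\bigr).$$
The second sum is then $o(1)$. By Hoeffding's inequality, the first exceeds $1/2$ in absolute value with probability at most $2e^{-c\ln^2n}$. A union bound over $e$ shows that the guest is flat with probability $1-o(1)$.

By Markov's inequality, with high probability at most $G/32$ guests are not flat. Let $u_j$ be the number of mixed hosts in group $j$. If at least $N/16$ hosts are mixed, then $\sum_{j\text{ flat}}u_j\ge N/32$.

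In each mixed host, choose a minimal clade containing both colors. One of its children is red and the other is blue. Pair the two edges leading to these children. Moving the guest between the paired edges changes $T$, but it changes neither constraint tree, whatever the positions of the other guests.

Thus, given $\omega$, the merger sees the positions only up to these pairings, and it can be correct for at most one position vector in each equivalence class. Every position of a flat guest has conditional probability at least $1/(4W)$. Hence the conditional probability of success is at most
$$\prod_{j\text{ flat}}\Bigl(1-\frac{u_j}{4W}\Bigr)\le\exp\Bigl(-\frac{G}{256s}\Bigr)=o(1).$$

The success probability averaged over the random model tree is $o(1)$, so it is $o(1)$ for some model tree. $\square$

## Discussion

We have shown that, under the CFN model above the Kesten–Stigum threshold, correct disjoint constraint trees can lower the exponent of the sequence length needed for merging. For a fixed number of balanced subsets and $f\le g/2$, a random decomposition divides the exponent by two, and the best decomposition divides it by three. No decomposition into subsets of size at most $3n/4$ removes the polynomial requirement.

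The discussion in [1] cautions that arbitrary subsets can have long branches, which makes their trees hard to estimate. Our results show the other side of this choice: local subsets can leave all of the hardest work to the merger. The savings do require constraint trees from additional data, since by Theorem 4 no method that uses only the shared sequences can improve on $n^{2\alpha}$. Our mergers also use several batches of sites rather than one dissimilarity matrix, and we have not tried to match the quadratic running time of INC.

Several questions remain. We do not know the optimal data-dependent exponent when $r$ grows polynomially in $n$, or the optimal exponents when $f>g/2$. Our lower bounds use the absence of edge lengths in the constraint trees, and our upper bounds use the absence of errors. It would be useful to relax either assumption, and to extend the results to the GTR model.

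## References

1. Zhang Q, Rao S, Warnow T. Constrained incremental tree building: new absolute fast converging phylogeny estimation methods with improved scalability and accuracy. Algorithms Mol Biol. 2019;14:2.
2. Molloy EK, Warnow T. Statistically consistent divide-and-conquer pipelines for phylogeny estimation using NJMerge. Algorithms Mol Biol. 2019;14:14.
3. Molloy EK, Warnow T. TreeMerge: a new method for improving the scalability of species tree estimation methods. Bioinformatics. 2019;35(14):i417–26.
4. Smirnov V, Warnow T. Unblended disjoint tree merging using GTM improves species tree estimation. BMC Genomics. 2020;21(Suppl 2):235.
5. Erdős PL, Steel MA, Székely LA, Warnow T. A few logs suffice to build (almost) all trees (I). Random Struct Algorithms. 1999;14:153–84.
6. Daskalakis C, Mossel E, Roch S. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab Theory Relat Fields. 2011;149:149–89.
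7. Roch S. Toward extracting all phylogenetic information from matrices of evolutionary distances. Science. 2010;327(5971):1376–9.
8. Roch S, Sly A. Phase transition in the sample complexity of likelihood-based phylogeny inference. Probab Theory Relat Fields. 2017;169:3–62.
9. Mihaescu R, Hill C, Rao S. Fast phylogeny reconstruction through learning of ancestral sequences. Algorithmica. 2013;66(2):419–49.
10. Mossel E. Phase transitions in phylogeny. Trans Am Math Soc. 2004;356(6):2379–404.
11. Aizenbud Y, Jaffe A, Wang M, Hu A, Amsel N, Nadler B, Chang JT, Kluger Y. Spectral top-down recovery of latent tree models. arXiv:2102.13276.
12. Arvanitakis D, Chatziafratis V, Luo Y, Makarychev K. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461.
13. Evans W, Kenyon C, Peres Y, Schulman LJ. Broadcasting on trees and the Ising model. Ann Appl Probab. 2000;10(2):410–33.
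14. Newman CM. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. Commun Math Phys. 1975;41:1–9.
15. Brown DG, Truszkowski J. Fast error-tolerant quartet phylogeny algorithms. In: Combinatorial Pattern Matching (CPM). Springer; 2011. p. 147–61.
16. Daskalakis C, Mossel E, Roch S. Phylogenies without branch bounds: contracting the short, pruning the deep. SIAM J Discrete Math. 2011;25(2):872–93.
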